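\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bfseries\boldmath #1}}

\begin{document}

\title{Sequential dictatorship in division problems with almost single-peaked preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the division of one non-disposable commodity among any number of agents. Preferences are continuous with a unique global maximum, zero is not a local maximum, and no two local maxima are indifferent. Suppose that a domain of such preferences contains the single-peaked ones and, for some $\varepsilon>0$, those with two local maxima less than $\varepsilon$ apart. We prove that the \emph{efficient} and \emph{strategy-proof} rules on it are exactly the sequential dictatorships. We do not assume that the rule is non-bossy, symmetric, peaks-only, or continuous.
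\end{abstract}

\section{Introduction}

In a division problem, a fixed amount of a divisible commodity must be handed out in full to agents who may become satiated. If preferences are single-peaked, efficiency and strategy-proofness leave ample room for fairness. The uniform rule has both properties and treats equals equally \citep{S91,C94}, and it belongs to a large family of efficient and strategy-proof rules \citep{BJN97}. The division problem is therefore a standard escape from the theorem of \citet{G73} and \citet{S75}.

\citet{AB25} point out that thresholds, such as the loss of a subsidy or a notch in a tariff, create ``internal valleys'' in preferences. They ask which rules survive when only a unique global maximum is required. They show that efficiency and strategy-proofness conflict with the equal division lower bound. Their dictatorship conclusions, however, concern two agents, for whom the division problem is a public good problem of the kind studied by \citet{BP90}. This leaves two questions. What are the efficient and strategy-proof rules when there are more agents? And how large must the valleys be before the good rules disappear?

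We answer both. Call a continuous preference with a unique global maximum \emph{regular} if zero is not a local peak and no two local peaks are indifferent. Take any domain of regular preferences that contains the single-peaked ones and those with two local peaks less than $\varepsilon$ apart, where $\varepsilon>0$ may be as small as one likes. Our main result is that a rule on this domain is efficient and strategy-proof if and only if it is a \emph{sequential dictatorship} (Theorem~\ref{main}). A fixed agent takes his favorite amount, his report determines who chooses next from the remainder, and so on. So once arbitrarily narrow valleys can be reported, the rule is dictatorial even at the single-peaked profiles of the domain.

On the domain of all continuous preferences with a unique global maximum, every efficient and strategy-proof rule has an agent who is a dictator whenever zero is nobody's local peak (Theorem~\ref{full}). This proviso cannot be dropped (Example~\ref{exit}). We also show that, with three or more agents and valleys of unrestricted width, efficiency and own-peak-onliness are incompatible by themselves (Proposition~\ref{opo}). This strengthens the other many-agent impossibilities of \citet{AB25}.

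The main difficulty is ``bossiness'' \citep{SS81}: an agent may rearrange the allotments of the others without changing his own. The characterizations of sequential dictatorships for indivisible objects by \citet{P01} and \citet{RA20} exclude this behavior by assumption, and they use unrestricted strict preferences. In exchange economies it is the obstacle to extending the two-agent dictatorship theorem of \citet{Z91}; see \citet{KO02} and \citet{M13}. We handle it by working with a class of rules that may waste some of the commodity. This class is preserved when an agent is removed by taking limits, which permits an induction on the number of agents. The cases of two and three agents are settled with Sperner's lemma.

The closest results for the division problem concern maximal domains. \citet{CS98} and \citet{MN01} impose symmetry requirements, while \citet{MN04} and \citet{CMS25} impose peaks-onliness and continuity. These papers determine when a rule with the listed properties exists. We impose none of these auxiliary properties and describe all the rules.

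Section~\ref{prelim} presents the model. Section~\ref{owners} shows that some agent can always obtain the whole endowment. Section~\ref{seq} proves the characterization. Section~\ref{further} contains the results on wider domains, and Section~\ref{final} concludes.

\section{Preliminaries}\label{prelim}

There are a finite set $N$ of $n\ge2$ agents and an endowment $\Omega>0$. The set of \textbf{allotments} is $X=\{x\in\mathbb R_+^N:\sum_i x_i=\Omega\}$. Let $\mathcal C$ be the set of continuous, complete, and transitive preferences $R_i$ on $\mathbb R_+$ with a unique best amount, the \textbf{peak} $t(R_i)$. Strict preference is written $P_i$. A \textbf{local peak} is an amount that is at least as good as all amounts in some neighborhood of it.

A preference in $\mathcal C$ is \textbf{eager} if $0$ is not a local peak. It is \textbf{regular} if it is eager and no two distinct local peaks are indifferent. We use two sets of regular preferences.
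\begin{itemize}
\item $\mathcal S$ consists of the single-peaked preferences in $\mathcal C$ with a positive peak.
\item $\mathcal V_\varepsilon$ consists of the preferences in $\mathcal C$ that, for some $0<a<v<b<a+\varepsilon$, are strictly increasing on $[0,a]$ and on $[v,b]$, and strictly decreasing on $[a,v]$ and on $[b,\infty)$.
\end{itemize}
A domain $\mathcal D$ is \textbf{rich} if $\mathcal S\cup\mathcal V_\varepsilon\subseteq\mathcal D$ for some $\varepsilon>0$. A \textbf{rule} on $\mathcal D$ is a function $\varphi:\mathcal D^N\to X$. We study the following properties.

\medskip\noindent\textbf{Efficiency:} There are no $R\in\mathcal D^N$ and $x\in X$ with $x_i\,R_i\,\varphi_i(R)$ for all $i$ and $x_i\,P_i\,\varphi_i(R)$ for some $i$.

\medskip\noindent\textbf{Strategy-proofness:} $\varphi_i(R)\,R_i\,\varphi_i(R_i',R_{-i})$ for all $R\in\mathcal D^N$, $i\in N$, and $R_i'\in\mathcal D$.

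\medskip
An agent is a \textbf{dictator} if he always receives one of his best amounts in $[0,\Omega]$.

\begin{remark}\label{ties}
A regular preference has countably many local peaks, because each one is best in some open interval with rational endpoints, and no two can be best in the same interval. For $r>0$, every best amount in $[0,r]$ is positive and is either $r$ or a local peak. Hence the best amount is unique, unless $r$ is tied with one local peak. Such a tie occurs for only countably many $r$. Indeed, if $r<r'$ were tied in this way with the same local peak, then $r$ would be best in $[0,r']$, and so would be a second local peak indifferent to the first.
\end{remark}

\section{A first negative result: owners}\label{owners}

In this section and in Subsection~\ref{todict}, $\mathcal D$ is a rich domain of eager preferences.

\subsection{Partial rules}

A \textbf{partial rule} for $(N,\Omega)$ is a strategy-proof function $\psi:\mathcal D^N\to\mathbb R_+^N$ such that, at each $R$, we have $\sum_i\psi_i(R)\le\Omega$ and no allotment blocks $\psi(R)$. Here $x\in X$ \textbf{blocks} $\psi(R)$ if $x\ne\psi(R)$ and $x_i\,P_i\,\psi_i(R)$ for each $i$ with $x_i\neq\psi_i(R)$. We allow a single agent in this definition. Every efficient and strategy-proof rule is a partial rule.

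Following \citet{BP90}, we use \textbf{option sets}. Let $O_i(R_{-i})$ be the closure of $\{\psi_i(R_i,R_{-i}):R_i\in\mathcal D\}$. By strategy-proofness and continuity, $\psi_i(R)$ is a best element of $O_i(R_{-i})$ for $R_i$. Agent $d$ is an \textbf{owner} if $\Omega\in O_d(R_{-d})$ for every $R_{-d}$.

Rescaling the commodity, we take $\Omega=1$ for the partial rule under study. For $t>0$, let $E(t)\in\mathcal S$ have utility $-|x-t|$. For $p,y\in(0,1]$ and $0<s<|p-y|<\varepsilon$, let $V(p,y,s)\in\mathcal V_\varepsilon$ have utility
\[
u(x)=\max\Big\{-|x-y|,\ 1-\tfrac{2}{s}|x-p|\Big\}.
\]
Its peak is $p$ and its other local peak is $y$. We call $(p-s,p+s)$ its \textbf{spike}. Utility is positive exactly when $|x-p|<s/2$. At points of $[0,1]$ outside the spike it equals $-|x-y|$, so $y$ is the unique best such point.

\begin{lemma}\label{basic}
Let $\psi$ be a partial rule, $R$ a profile, and $\rho_i=1-\sum_{j\ne i}t(R_j)$.
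\begin{enumerate}[(a)]
\item If $\rho_i>0$, then $\rho_i\in O_i(R_{-i})$.
\item If $k\ne i$ and $z=t(R_k)+\rho_i-\psi_i(R)\ge0$, then $\psi_k(R)\,R_k\,z$.
\item If $R_k=E(\Omega)$, then nothing is wasted, and no other agent prefers a smaller amount to the one he receives.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $i$ reports $E(\rho_i)$, the vector of peaks blocks every other outcome. (b) Otherwise we block by leaving $i$ unchanged, giving $z$ to $k$, and giving the others their peaks. (c) Otherwise we block by passing the waste, or the unwanted amount, to $k$.
\end{proof}

The next lemma removes an agent. Limits of sequences of outcomes are taken along a fixed nonprincipal ultrafilter on $\mathbb N$, so they always exist.

\begin{lemma}\label{limit}
Let $\psi$ be a partial rule, and let $R_d^m$ be preferences of agent $d$ whose peaks converge to $p\in[0,1)$. Put $\psi^*(Q)=\lim_m\psi(R_d^m,Q)$. If $\psi_d^*(Q)\ge p$ for every $Q$, then $\psi^*_{-d}$ is a partial rule for $(N\setminus\{d\},1-p)$.
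\end{lemma}
\begin{proof}
The total is at most $1-p$, and strategy-proofness passes to the limit by continuity. Suppose that $x$ blocks $\psi^*_{-d}(Q)$. Then $x_k>\psi_k^*(Q)$ for some $k$. Modify $\psi(R_d^m,Q)$ as follows. Give $d$ his peak, give $x_i$ to each $i\notin\{d,k\}$ with $x_i\ne\psi_i^*(Q)$, and adjust the amount of $k$ so that the total is $1$. The amount of $k$ tends to $x_k>0$. By continuity, for some $m$ the modified vector blocks $\psi(R_d^m,Q)$, a contradiction.
\end{proof}

For the rest of this section, assume without loss of generality that $\varepsilon\le1/2$, and put $h=\varepsilon/n$. A preference is \textbf{$\Delta$-eager} if it strictly prefers some amount in $(0,h]$ to every amount in $[0,\Delta]$. Every eager preference is $0$-eager.

The following lemma controls bossiness. Roughly, if an option of $d$ leaves less than each agent in a group wants, then that group cannot take the option away from him.

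\begin{lemma}\label{spread}
Let $\psi$ be a partial rule, let all peaks in $R_{-d}$ be at most $h$, and let $1-\Delta\in O_d(R_{-d})$. Let $F\subseteq N\setminus\{d\}$ be nonempty, with $t(R_k)>\Delta$ for each $k\in F$.
\begin{enumerate}[(a)]
\item The amount $1-\Delta$ remains an option of $d$ when the agents in $F$ switch to arbitrary $\Delta$-eager preferences.
\item When the agents in $F$ switch to $E(h)$, agent $d$ has an option of at least $1-\tau$, where $\tau=\sum_{i\notin F\cup\{d\}}t(R_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p=1-\Delta$.

\step{Claim.} \emph{Let $p\notin O_d(Q)$, let $K\subseteq N\setminus\{d\}$ be nonempty, and let the peaks in $Q$ outside $K$ be at most $h$. Given $x_k\in(0,h]$ for $k\in K$, agent $d$ has a report with peak $p$ at which some $k\in K$ receives an amount at least as good as $x_k$.}

\smallskip
Consider the allotment that gives $x_k$ to each $k\in K$, gives their peaks to the agents outside $K\cup\{d\}$, and gives the rest, $y$, to $d$. Both $p$ and $y$ lie in $(1-\varepsilon,1]$. Let $d$ report $V(p,y,s)$ with a spike that misses $O_d(Q)$, or $E(p)$ if $y=p$. He receives either $y$ or something worse. So this allotment blocks the outcome if every $k\in K$ strictly prefers $x_k$ to what he receives. This proves the Claim.

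\smallskip
(a) For $k\in F$, choose $W_k\in\mathcal S$ with peak $t(R_k)$ that prefers $1$ to $\Delta$. It ranks all of $(\Delta,1]$ above all of $[0,\Delta]$. Replace the $R_k$ by the $W_k$, one at a time. Suppose that $p$ ceases to be an option when $k$ switches. By the Claim with $K=\{k\}$ and $x_k=t(R_k)$, agent $d$ has a report with peak $p$ at which $k$ obtains $t(R_k)$ by reporting $W_k$. If $k$ reports $R_k$ instead, $d$ receives $p$ and $k$ receives at most $\Delta$. This violates strategy-proofness. So $p$ is an option after all the replacements.

Now replace the $W_k$ by $\Delta$-eager preferences $R_k'$. If $p$ ceases to be an option, take a minimal set $K\subseteq F$ whose switch has this effect. Apply the Claim with amounts $x_k$ that $R_k'$ prefers to all of $[0,\Delta]$. At some report of $d$ with peak $p$, some $k\in K$ then receives more than $\Delta$. By minimality of $K$, he would receive at most $\Delta$ by reporting $W_k$. So he can manipulate at $W_k$, a contradiction.

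(b) Take $y\in(0,h)$ and $s<h-\max\{y,\Delta\}$. Let the agents in $F$ report $V(h,y,s)$ and let $d$ report $E(1)$. By (a), $d$ receives some $c\ge1-\Delta$. The agents in $F$ are thus outside their spikes. By Lemma~\ref{basic}(c), each of them receives at most $y$, the agents outside $F\cup\{d\}$ receive at most their peaks, and nothing is wasted. Hence $c\ge1-\tau-ny$. By (a), with $1-c$ in place of $\Delta$, the amount $c$ remains an option when the agents in $F$ switch to $E(h)$. Let $y\to0$ and use compactness of the option set.
\end{proof}

\subsection{Existence of an owner}

\begin{proposition}\label{owner}
On a rich domain of eager preferences, every partial rule with at least two agents has an owner.
\end{proposition}
\begin{proof}
We use induction on $n$. Suppose that $\psi$ has no owner. Then, for each $d$,
\begin{equation}\label{cap}
\max O_d(R_{-d})\le1-\min_{k\ne d}t(R_k)\quad\text{whenever all peaks in $R_{-d}$ are at most $h$.}
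\end{equation}
Otherwise Lemma~\ref{spread}(b), with $F=N\setminus\{d\}$, gives $d$ the option $1$ when the others report $E(h)$. Lemma~\ref{spread}(a), with $\Delta=0$, then makes him an owner.

Steps 1 to 4 assume $n\ge3$. Step 5 covers the base case $n=2$ and completes the inductive step.

\step{Step 1: there is $a_0\in(0,h)$ with the following property. For each $j$ and each $R_j$ with peak $a<a_0$, there is $d\ne j$ who has the option $1-a$ whenever $j$ reports $R_j$ and the agents outside $\{j,d\}$ are $a$-eager.}

First, if $a$ is small enough, some $d\neq j$ receives more than $1-h$ by reporting $E(1)$ while $j$ reports $R_j$ and the rest report $E(h)$. Otherwise this fails, for some $j$, along a sequence $R_j^m$ with peaks tending to $0$. Lemma~\ref{limit} then yields a partial rule for $(N\setminus\{j\},1)$ with no owner, contrary to the inductive hypothesis. Now Lemma~\ref{spread}(b) gives $d$ an option of at least $1-a$. By \eqref{cap} this option equals $1-a$. Lemma~\ref{spread}(a) completes the step.

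\medskip
We fix notation for the remaining steps, taking $a_0=h$ if $n=2$. Choose $\alpha\in(0,a_0/2)$, and then $\delta>0$ so that $\delta/\alpha$ is sufficiently small in terms of $n$. Put $\beta=\alpha+4\delta$ and $J=(\alpha,\alpha+\delta)$. We write $x\approx x'$ if $|x-x'|\le C\delta$ for a constant $C$ that depends only on $n$.

For $t\in[\alpha,1]$, let $Z(t)=V(t,t-\delta,\delta/10)$. Its utility is at least $-|x-t|-\delta$, and on $[0,1]$ outside the spike it is at most $-|x-t|+\delta$. Hence, for $x,x'\in[0,1]$,
\begin{equation}\label{near}
|x-t|>|x'-t|+2\delta\quad\Longrightarrow\quad Z(t)\text{ strictly prefers $x'$ to $x$.}
\end{equation}
If $a\in J$ and $t>a$, then $Z(t)$ prefers $\min\{t,h\}$ to all of $[0,a]$, so it is $a$-eager. For $n\ge3$ and $a\in J$, let $d(j,a)$ be an agent provided by Step 1 for $R_j=Z(a)$.

\step{Step 2: a test preference.}
Fix $d$ and let him report
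\[
T=V\big(1-\alpha,\ 1-(n-1)\alpha,\ 4\delta\big).
\]
Let each $k\ne d$ report $Z(t_k)$ with $t_k\in[\alpha,\beta]$. Call such a profile \emph{high} if $d$ receives an amount in the spike of $T$, and \emph{low} otherwise. We record four facts.

\begin{enumerate}[(i)]
\item \emph{At a low profile, $\psi_k\approx\alpha$ for each $k\ne d$.} The option $\rho_d\approx1-(n-1)\alpha$ lies outside the spike, so $\psi_d\approx\rho_d$. Now apply Lemma~\ref{basic}(b) and \eqref{near}.

\item \emph{At a high profile, $\sum_{k\ne d}\psi_k\approx\alpha$.} Agent $d$ leaves an amount in $(\alpha-4\delta,\beta)$. As $n\ge3$, some $k$ receives less than $\beta/2$. If the waste exceeded $2\delta$, giving all of it to $k$ would reduce his distance to $t_k$ by more than $2\delta$. By \eqref{near}, this would block the outcome.

\item \emph{If only $t_k$ changes, the two amounts $x,x'$ of agent $k$ satisfy $x\approx x'$.} Strategy-proofness and \eqref{near} give $|x-\alpha|\approx|x'-\alpha|$. By (i) and (ii), both amounts are at most $\alpha+C\delta$.

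\item \emph{The profile with all $t_k=\beta$ is low. A profile is high if some $j$ has the strictly smallest peak, with $t_j\in J$ and $d(j,t_j)=d$.} The first statement follows from \eqref{cap}. For the second, Step 1 gives $d$ the option $1-t_j$, which has positive utility under $T$.
\end{enumerate}

\step{Step 3: let $a\in J$, $d=d(j,a)$, and $k\notin\{j,d\}$. If $j$ and $k$ report $Z(a)$ and the agents outside $\{d,j,k\}$ report $E(1)$, then $d$ has an option above $1-\beta$.}

Start from the low profile of Step 2 in which all agents but $d$ have peak $\beta$, and lower $t_j$ to $a$. By (i) and (iii), $\psi_j\approx\alpha$. The new profile is high by (iv), so $\psi_k\approx0$ by (ii). Now lower $t_k$ to $a$ as well. By (iii) we still have $\psi_k\approx0$, so the profile is high by (i). Thus $d$ has an option $1-\Delta$ with $\Delta<\beta$. By Lemma~\ref{spread}(a), he keeps it when the agents outside $\{d,j,k\}$, if any, switch from $Z(\beta)$ to $E(1)$.

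\step{Step 4: $n=3$, and $d(\cdot,a)$ is a permutation of $N$ for some $a\in J$.}

Call $d$ a \emph{center} for $a$ if $d(j,a)=d$ for all $j\ne d$. Suppose that some $d$ is a center for infinitely many values of $a$, and choose distinct such values $a_j$, one for each $j\ne d$. For $K\subseteq N\setminus\{d\}$, let $x^K$ be the outcome when $d$ reports $T$, each $j\in K$ reports $Z(a_j)$, and the others report $Z(\beta)$. By (iv), this profile is low if $K=\emptyset$ and high otherwise.

We form an alternating sum, as in the argument of \citet{W80} on budget balance. By (i) and (ii),
\[
\sum_{K}(-1)^{|K|}\sum_{k\ne d}x_k^K\ \approx\ (n-1)\alpha-\alpha\ =\ (n-2)\alpha.
\]
But for each $k$, pairing each set $K$ not containing $k$ with $K\cup\{k\}$ and using (iii) gives $\sum_K(-1)^{|K|}x_k^K\approx0$. Since $\delta/\alpha$ is small, this is a contradiction.

So some $a\in J$ has no center. Write $\pi=d(\cdot,a)$. For distinct $j$ and $k$,
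\begin{equation}\label{pairs}
\pi(j)=\pi(k),\quad\text{or}\quad\pi(j)=k,\quad\text{or}\quad\pi(k)=j.
\end{equation}
Otherwise $j,k,\pi(j),\pi(k)$ are four different agents. If $j$ and $k$ report $Z(a)$ and everyone else reports $E(1)$, Step 3 gives more than $1-\beta>1/2$ to both $\pi(j)$ and $\pi(k)$, which is impossible.

Suppose that $\pi(j)=\pi(k)=d$ with $j\ne k$. If some $i\notin\{j,k,d\}$ had $\pi(i)\neq d$, then \eqref{pairs} would give both $\pi(i)=j$ and $\pi(i)=k$. So $d$ would be a center for $a$. Hence $\pi$ is a permutation. By \eqref{pairs}, every pair of agents then has the form $\{j,\pi(j)\}$. Thus $n(n-1)/2\le n$, and $n=3$.

\step{Step 5: a contradiction for $n\in\{2,3\}$.}

If $n=3$, take $a$ and $\pi$ from Step 4. If $n=2$, take any $a\in J$ and let $\pi$ be the identity. Put $\omega=\delta/100$. Call $t\in[a,1]^N$ \emph{admissible} if $|\sum_it_i-1-\delta|\le\omega$, and identify it with the profile $(Z(t_i))_{i\in N}$.

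At an admissible $t$, feasibility forces some agent $i$ outside his spike. His option $\rho_i$ is within $\omega$ of $t_i-\delta$, so $\psi_i$ is too, and $|\psi_i-\rho_i|\le2\omega$. By Lemma~\ref{basic}(b), every other agent is within $2\omega$ of his peak. So exactly one agent is outside his spike. Call him the \emph{loser}. Since $3\omega<\delta/20$, amounts within $3\omega$ of $t_i$ have positive utility under $Z(t_i)$. Strategy-proofness therefore implies:
\begin{quote}
$(*)$ The loser remains the loser if he alone changes his peak, by at most $\omega$, and the profile remains admissible.
\end{quote}

All points of the simplex $S=\{t:t_i\ge a\text{ for all }i,\ \sum_it_i=1+\delta\}$ are admissible. We claim that $\pi(j)$ is never the loser on the facet $t_j=a$.

If $n=2$, the agent other than $j$ has peak $1+\delta-a$ and receives at most $1-a$, by \eqref{cap}. So he is the loser, and $j$ is not.

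If $n=3$, let $d=\pi(j)$ and let $k$ be the third agent. Then $d$ has an option above $1-\beta$, by Step 1 if $t_k>a$ and by Step 3 if $t_k=a$. This option exceeds $t_d$, because $t_d\le1+\delta-2a$. Suppose that $d$ is the loser. Then $t_d$ is not in his option set, which is closed. So some preference in $\mathcal S$ with peak $t_d$ ranks $1$ above all his options below $t_d$. When he reports it, he receives more than $t_d$. Agents $j$ and $k$ then share less than $t_j+t_k-\delta$, so one of them is outside his spike. Give that agent his peak minus $\delta$, and give the other two agents their peaks. This allotment blocks the outcome, and the claim follows.

Label each $t\in S$ by the $j$ for which $\pi(j)$ is the loser. Sperner's lemma says that if, for each $j$, label $j$ is absent from the $j$th facet of a triangulated simplex, then the vertices of some cell carry all the labels. Use a triangulation whose cells have diameter at most $\omega/3$. We obtain $n$ points with different losers. Every vector whose $i$th coordinate, for each $i$, is the $i$th coordinate of one of these points is admissible, and $(*)$ applies to all such vectors.

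If $n=2$, let $u$ and $v$ have losers $1$ and $2$. By $(*)$, both agents are the loser at $(v_1,u_2)$, a contradiction.

If $n=3$, we have an impartial selection among three agents in which each is sometimes selected. This is known to be impossible \citep[compare][]{KO02,HM13}, and the argument is short. Let $u,v,w$ have losers $1,2,3$, and consider $(v_1,w_2,u_3)$. If its loser is $1$, then $1$ and $3$ are both the loser at $(w_1,w_2,u_3)$. If it is $2$, then $2$ and $1$ are both the loser at $(v_1,u_2,u_3)$. If it is $3$, then $3$ and $2$ are both the loser at $(v_1,w_2,v_3)$. Each case is a contradiction.
\end{proof}

\section{Negative results with efficiency: sequential dictatorships}\label{seq}

\subsection{From owners to dictators}\label{todict}

An owner can always obtain the whole endowment. We must still show that he can obtain each smaller amount. For a partial rule $\psi$, let $\Theta=\{\sum_i\psi_i(R):R\in\mathcal D^N\}$ be its set of \textbf{totals}. By Lemma~\ref{basic}(c), $\Omega\in\Theta$.

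\begin{proposition}\label{dict}
A partial rule with at least two agents, on a rich domain $\mathcal D$ of eager preferences, has a dictator in each of the following cases:
\begin{enumerate}[(A)]
\item $\Theta$ is finite and all preferences in $\mathcal D$ are regular;
\item $\Theta\subseteq\{0,\Omega\}$ and $\mathcal V_\Omega\subseteq\mathcal D$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on $n$. Normalize $\Omega=1$, and in case (B) take $\varepsilon=1$. Let $d$ be an owner. We show that all his option sets equal $[0,1]$.

Suppose that $0<p<y\le1$, that $y-p<\varepsilon$, and that $y$ is always an option of $d$. Let him report $V(p,y,s)$ against a profile $Q$. For small $s$, he receives $p$ if $p\in O_d(Q)$, and $y$ otherwise. Letting $s\to0$, Lemma~\ref{limit} gives a partial rule $\psi^{p,y}$ for $(N\setminus\{d\},1-p)$. Its total at $Q$ lies in $\Theta-p$ if $p\in O_d(Q)$, and in $\Theta-y$ otherwise.

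\step{Step 1: if $p\in(0,1)$ exceeds $1-\varepsilon$ and every element of $\Theta\setminus\{1\}$, then $p$ is always an option of $d$.}

Put $r=1-p$. The total of $\psi^{p,1}$ at $Q$ is $r$ if $p\in O_d(Q)$, and $0$ otherwise. If $n\ge3$, then $\psi^{p,1}$ has a dictator by the inductive hypothesis. Being eager, he always receives a positive amount. So $p\in O_d(Q)$ for all $Q$.

If $n=2$, let $\ell$ be the other agent. By Lemma~\ref{basic}(a), $p\in O_d(E(r))$. Suppose that $p$ is not always an option. Under $\psi^{p,1}$, agent $\ell$ can then obtain both $0$ and $r$, and he receives the one he prefers. Take $R_\ell,R'_\ell\in\mathcal S$ with peak $r/2$, where $R_\ell$ prefers $r$ to $0$ and $R_\ell'$ prefers $0$ to $r$. Then $p\in O_d(R_\ell)\setminus O_d(R_\ell')$. Return to $\psi$, and let $d$ report $V(p,1-r/2,s)$ with a spike that misses $O_d(R'_\ell)$. Agent $\ell$ receives $r$ by reporting $R_\ell$. By Lemma~\ref{basic}(a) and (b), he receives $r/2$ by reporting $R_\ell'$. This contradicts strategy-proofness.

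\smallskip
As option sets are closed, Step 1 settles case (B). Assume (A) from now on. Let $q\ge0$ be the least number such that $[q,1]$ lies in every option set of $d$. By Step 1, $q<1$.

\step{Step 2: $q=0$.}

Suppose that $q>0$, and put $\eta=\min\{\varepsilon/2,q,1-q\}$. For some profile $Q$, the set $O_d(Q)$ misses an open subinterval of $(q-\eta,q)$.

Choose $p$ in this subinterval so that no tie arises when the agents in $N\setminus\{d\}$, with preferences $Q$ and in any order, successively take their best amounts from an endowment of $1-p$. This is possible by Remark~\ref{ties}. Indeed, up to the first tie, each positive remainder is $1-p$ minus a sum of local peaks, so only countably many $p$ are excluded. Let $\Lambda$ be the finite set of the total amounts taken by the first $n-2$ agents in the various orders.

Fix $y\in(q,q+\eta)$. The partial rule $\psi^{p,y}$ has finitely many totals. If it has two or more agents, it has a dictator by the inductive hypothesis. Fix his report as in $Q$. He then always receives his unique best amount. If nothing remains, the others always receive $0$. Otherwise they face a partial rule for the remainder, again with finitely many totals, and we repeat the argument. In the end we find an agent $\ell$ and $\lambda\in\Lambda$ such that, for every $R_\ell$, the agents outside $\{d,\ell\}$ receive $\lambda$ in total under $\psi^{p,y}$ at $(R_\ell,Q_{-\ell})$.

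Infinitely many $y$ give the same pair $(\ell,\lambda)$ and also satisfy $(\Theta-p)\cap(\Theta-y)=\emptyset$. For each such $y$,
\[
\psi_\ell^{p,y}(R_\ell,Q_{-\ell})\in
\begin{cases}
\Theta-\lambda-p&\text{if }p\in O_d(R_\ell,Q_{-\ell}),\\
\Theta-\lambda-y&\text{otherwise.}
\end{cases}
\]
Amounts of both kinds occur. The report $E(1-p)$ yields $1-\lambda-p$ by Lemma~\ref{basic}(c), and the report $Q_\ell$ yields an amount of the second kind. So the finite option set of $\ell$ has two consecutive elements of different kinds.

Now consider
\[
G=\{t>0:p\in O_d(E(t),Q_{-\ell})\}.
\]
By reporting $E(t)$, agent $\ell$ receives an option nearest to $t$, and its kind tells whether $t\in G$. Hence $G$ has finitely many boundary points, and the midpoint of the two consecutive options is one of them. That midpoint is
\[
\tfrac12(\theta+\theta'-p-y)-\lambda\qquad\text{for some }\theta,\theta'\in\Theta.
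\]
But $G$ does not depend on $y$. So only finitely many $y$ are possible, a contradiction.
\end{proof}

\subsection{Sequential dictatorships: definition and characterization}

Let $b(R_i,r)$ be the smallest of the best amounts of $R_i$ in $[0,r]$. The following definition is recursive. For a zero endowment, the only sequential dictatorship gives everyone $0$.

\medskip\noindent\textbf{Sequential dictatorship for $(N,\Omega)$:} There is an agent $d$ such that:
\begin{enumerate}[(i)]
\item if $n=2$, then at each $R$ the allotment $\varphi(R)$ is best in $X$ for $d$ and, among such allotments, best for the other agent;
\item if $n\ge3$, then $d$ always receives $b(R_d,\Omega)$ and, for each $R_d$, the function $\varphi_{-d}(R_d,\cdot)$ is a sequential dictatorship for $(N\setminus\{d\},\Omega-b(R_d,\Omega))$.
\end{enumerate}

The next chooser may depend on the whole preference of $d$, so these rules can be bossy. We can now state the main result.

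\begin{theorem}\label{main}
On a rich domain of regular preferences, a rule is efficient and strategy-proof if and only if it is a sequential dictatorship.
\end{theorem}
\begin{proof}
Both directions use induction on $n$.

($\Longleftarrow$) Agent $d$ always receives a best amount, so he cannot manipulate. If $n=2$, the other agent receives a best element of a set determined by $R_d$, and efficiency is clear. If $n\ge3$, the other agents cannot manipulate by the inductive hypothesis. Suppose that $x$ Pareto dominates $\varphi(R)$, and put $b=b(R_d,\Omega)$. By Remark~\ref{ties}, $x_d\in\{b,\Omega\}$. If $x_d=b$, we contradict the efficiency of $\varphi_{-d}(R_d,\cdot)$. If $x_d=\Omega>b$, the second chooser receives $0$, which is worse than his best amount in $[0,\Omega-b]$.

($\Longrightarrow$) By Proposition~\ref{dict}(A), $\varphi$ has a dictator $d$. If $n=2$, efficiency gives (i). Let $n\ge3$, fix $R_d$, and put $b=b(R_d,\Omega)$. There is nothing to prove if $b=\Omega$. Otherwise, by Remark~\ref{ties}, the totals of $\varphi_{-d}(R_d,\cdot)$ lie in $\{0,\Omega-b\}$. This function is a partial rule for $(N\setminus\{d\},\Omega-b)$, because a blocking allotment, together with $b$ for agent $d$, would be a Pareto improvement. By Proposition~\ref{dict}(A) it has a dictator, who always receives a positive amount. So $d$ always receives $b$. Hence $\varphi_{-d}(R_d,\cdot)$ is an efficient and strategy-proof rule for $\Omega-b$, and the inductive hypothesis gives (ii).
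\end{proof}

Both properties are preserved when a rule is restricted to $\mathcal S\cup\mathcal V_\varepsilon$. The next result therefore needs no assumption on the other preferences in the domain. It contains Theorem 1 of \citet{AB25}.

\begin{corollary}\label{fair}
On any rich domain, an efficient and strategy-proof rule agrees with a sequential dictatorship on $\mathcal S^N$. In particular, there is an agent who, at every profile in $\mathcal S^N$ where his peak is $\Omega$, leaves nothing to the others. So the rule violates equal treatment of equals and the equal division lower bound.
\end{corollary}

\section{Further results}\label{further}

When valleys of any width are admitted, a dictator exists even if local peaks may be indifferent.

\begin{theorem}\label{full}
For each efficient and strategy-proof rule on $\mathcal C$, there is an agent who receives one of his best amounts in $[0,\Omega]$ at every profile of eager preferences.
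\end{theorem}
\begin{proof}
Restrict the rule to eager preferences and apply Proposition~\ref{dict}(B).
\end{proof}

Without eagerness, the literal analogue of the Gibbard--Satterthwaite theorem is false.

\begin{example}\label{exit}
Let $n=3$. For a fixed order of the agents, a rule on $\mathcal C$ that picks a lexicographically best allotment is efficient and strategy-proof. Let $\varphi$ use the order $(3,1,2)$ if $t(R_3)=0$, and the order $(2,3,1)$ otherwise. This rule is efficient, and only agent 3 can affect the order. If his peak is $0$, he receives it. Otherwise he receives something at least as good as $0$, which is what he would obtain by changing the order. So $\varphi$ is strategy-proof.

When all peaks are $\Omega$, agents 1 and 3 receive nothing. When the peaks are $(\Omega,\Omega,0)$, agent 2 receives nothing. Hence there is no dictator. \hfill$\Diamond$
\end{example}

\citet{AB25} replace strategy-proofness by non-obvious manipulability \citep{TM20} together with \textbf{own-peak-onliness}: an agent's amount does not change when he switches to another preference with the same peak. They find that efficiency and these two properties imply dictatorship for two agents. For more agents, their impossibilities also invoke a fairness condition or non-bossiness. In fact, efficiency and own-peak-onliness suffice.

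\begin{proposition}\label{opo}
If $n\ge3$ and $\mathcal S\cup\mathcal V_\Omega\subseteq\mathcal D$, no rule on $\mathcal D$ is efficient and own-peak-only.
\end{proposition}
\begin{proof}
Suppose that there is such a rule. Let $\Omega=1$ and let everyone report $E(2/3)$. By efficiency, nobody receives more than $2/3$. So some $i$ receives an amount $x_i\in(0,2/3)$. Take $y>0$ with $0<x_i-y<1/6$, and let $i$ switch to $V(2/3,y,s)$ with a spike that misses $x_i$. He still receives $x_i$. Some other agent $k$ receives at most $1/2$. Moving $x_i-y$ from $i$ to $k$ benefits both, contradicting efficiency.
\end{proof}

\section{Final remarks}\label{final}

The fair rules of the single-peaked model are not robust. If one valley of arbitrarily small width can be reported, efficiency and strategy-proofness leave only sequential dictatorships on regular preferences. We have not described the rules completely at profiles where zero is a local peak or where two local peaks are indifferent. Example~\ref{exit} shows that new rules appear in the first case.

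These results also clarify what non-obvious manipulability achieves. On $\mathcal C$, maximize a sum of continuous utility representations over the allotments that every agent finds at least as good as $\Omega/n$. This rule is efficient. Any report may yield $\Omega/n$, namely when the other peaks equal $\Omega/n$. Truth-telling never yields anything worse, and it yields a best amount against suitable reports of the others. So the rule is non-obviously manipulable, by the reasoning of \citet[Proposition 1]{AB25}; see also \citet{OS22}. Weakening strategy-proofness therefore does restore efficient and fair division, provided that the rule may use more of an agent's preference than his peak.

\begin{thebibliography}{99}
\small
\bibitem[Arribillaga and Bonifacio(2025)]{AB25}
Arribillaga, R.~P. and A.~G. Bonifacio (2025): ``Non-obvious manipulability in division problems with general preferences,'' arXiv:2512.15024.

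\bibitem[Barber\`a et~al.(1997)]{BJN97}
Barber\`a, S., M.~O. Jackson, and A.~Neme (1997): ``Strategy-proof allotment rules,'' \emph{Games and Economic Behavior}, 18, 1--21.

\bibitem[Barber\`a and Peleg(1990)]{BP90}
Barber\`a, S. and B.~Peleg (1990): ``Strategy-proof voting schemes with continuous preferences,'' \emph{Social Choice and Welfare}, 7, 31--38.

\bibitem[Chatterji et~al.(2025)]{CMS25}
Chatterji, S., J.~Mass\'o, and S.~Serizawa (2025): ``On strategy-proofness and the salience of single-peakedness in a private goods allotment problem,'' \emph{Games and Economic Behavior}, 150, 48--70.

\bibitem[Ching(1994)]{C94}
Ching, S. (1994): ``An alternative characterization of the uniform rule,'' \emph{Social Choice and Welfare}, 11, 131--136.

\bibitem[Ching and Serizawa(1998)]{CS98}
Ching, S. and S.~Serizawa (1998): ``A maximal domain for the existence of strategy-proof rules,'' \emph{Journal of Economic Theory}, 78, 157--166.

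\bibitem[Gibbard(1973)]{G73}
Gibbard, A. (1973): ``Manipulation of voting schemes: a general result,'' \emph{Econometrica}, 41, 587--601.

\bibitem[Holzman and Moulin(2013)]{HM13}
Holzman, R. and H.~Moulin (2013): ``Impartial nominations for a prize,'' \emph{Econometrica}, 81, 173--196.

\bibitem[Kato and Ohseto(2002)]{KO02}
Kato, M. and S.~Ohseto (2002): ``Toward general impossibility theorems in pure exchange economies,'' \emph{Social Choice and Welfare}, 19, 659--664.

\bibitem[Mass\'o and Neme(2001)]{MN01}
Mass\'o, J. and A.~Neme (2001): ``Maximal domain of preferences in the division problem,'' \emph{Games and Economic Behavior}, 37, 367--387.

\bibitem[Mass\'o and Neme(2004)]{MN04}
Mass\'o, J. and A.~Neme (2004): ``A maximal domain of preferences for strategy-proof, efficient, and simple rules in the division problem,'' \emph{Social Choice and Welfare}, 23, 187--206.

\bibitem[Momi(2013)]{M13}
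Momi, T. (2013): ``Note on social choice allocation in exchange economies with many agents,'' \emph{Journal of Economic Theory}, 148, 1237--1254.

\bibitem[Ortega and Segal-Halevi(2022)]{OS22}
Ortega, J. and E.~Segal-Halevi (2022): ``Obvious manipulations in cake-cutting,'' \emph{Social Choice and Welfare}, 59, 969--988.

\bibitem[P\'apai(2001)]{P01}
P\'apai, S. (2001): ``Strategyproof and nonbossy multiple assignments,'' \emph{Journal of Public Economic Theory}, 3, 257--271.

\bibitem[Root and Ahn(2020)]{RA20}
Root, J. and D.~S. Ahn (2020): ``Incentives and efficiency in constrained allocation mechanisms,'' arXiv:2006.06776.

\bibitem[Satterthwaite(1975)]{S75}
Satterthwaite, M.~A. (1975): ``Strategy-proofness and Arrow's conditions,'' \emph{Journal of Economic Theory}, 10, 187--217.

\bibitem[Satterthwaite and Sonnenschein(1981)]{SS81}
Satterthwaite, M.~A. and H.~Sonnenschein (1981): ``Strategy-proof allocation mechanisms at differentiable points,'' \emph{Review of Economic Studies}, 48, 587--597.

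\bibitem[Sprumont(1991)]{S91}
Sprumont, Y. (1991): ``The division problem with single-peaked preferences: a characterization of the uniform allocation rule,'' \emph{Econometrica}, 59, 509--519.

\bibitem[Troyan and Morrill(2020)]{TM20}
Troyan, P. and T.~Morrill (2020): ``Obvious manipulations,'' \emph{Journal of Economic Theory}, 185, 104970.

\bibitem[Walker(1980)]{W80}
Walker, M. (1980): ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions,'' \emph{Econometrica}, 48, 1521--1540.

\bibitem[Zhou(1991)]{Z91}
Zhou, L. (1991): ``Inefficiency of strategy-proof allocation mechanisms in pure exchange economies,'' \emph{Social Choice and Welfare}, 8, 247--254.
\end{thebibliography}

\end{document}
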